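# Adaptive Bi-monotone Shrinkage in Two-way Layouts: A Second-Moment Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ASP estimator of the means in a complete balanced two-way layout minimizes estimated risk over a closed class of bi-monotone shrinkage fits. Beran proved that its loss, risk and estimated risk all approach the smallest risk in the class as the number of cells grows. He assumed independent homoscedastic Gaussian errors, a bounded signal-to-noise ratio, and a variance estimator that is uniformly consistent in mean. His proof rests on covering numbers and a maximal inequality for empirical processes. This paper proves the whole theorem, including the part on choosing among a slowly growing number of bases, from the Cauchy–Schwarz inequality and the variance of an average. The argument has explicit constants and extends to independent, identically distributed errors with bounded kurtosis.

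*Keywords and phrases:* Estimated risk, bi-monotone shrinkage, penalty basis, moving average, multiparametric asymptotics.

## 1. Introduction

A two-way layout with one observation per cell has as many unknown means as observations. Shrinking the data in a well-chosen basis can lower quadratic risk considerably, but the best amount of shrinkage depends on the means. The ASP (Adaptive Shrinkage on Penalty bases) estimators of Beran (n.d.) let the data decide, by selecting the candidate fit whose estimated risk is least. His main result, Theorem 2.1, justifies this selection in large Gaussian layouts. We give a short, self-contained proof of it.

The model is

$$Y=M+\epsilon, \tag{1.1}$$

where $M$ is an unknown $p_1\times p_2$ matrix and the $\epsilon_{ij}$ are independent $N(0,\sigma^2)$ variables. A balanced layout with replication takes this form after averaging within cells. Throughout,

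$$p=\max\{p_1,p_2\},$$

so that $p_1p_2\to\infty$ if and only if $p\to\infty$.

The difficulty is to show that loss and estimated risk are close to risk for all candidates simultaneously. Our argument has three steps:

- Write the differences as weighted averages of noise, with weights determined by the shrinkage matrix.
- Observe that monotonicity makes the weights almost invariant under short shifts along the longer side of the layout.
- Replace the noise by its moving average. This is small in mean square and does not depend on the candidate's shrinkage matrix.

**1.1. Relation to earlier work.** The first step is standard, as is the passage from uniform convergence to the behavior of a minimizer. Both occur in Beran and Dümbgen (1998). The remaining steps compare with the literature as follows.

a) Beran's proof, the only one of the two-way theorem known to us, imports two results from Beran and Dümbgen (1998). One bounds the uniform covering numbers of the bi-monotone class. The other is an empirical process inequality that turns those numbers into a bound on an expected supremum. Here both are replaced by Lemma 4.1, which is proved from first principles in a few lines.

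b) For weights that are monotone in a single index, a more elementary route is known. Summation by parts reduces the supremum to a maximum of partial sums, to which Kolmogorov's or Doob's inequality applies. See Li (1986), who credits the reduction to Speckman, and Xie, Kou and Brown (2012). Ma, Foster and Stine (2015) give related finite-sample bounds. Our proof needs no partial sums and no maximal inequality. Lemma 4.1 asks only that the noise be uncorrelated.

c) Averaging over shifts before applying the Cauchy–Schwarz inequality is van der Corput's device from the theory of uniform distribution (Kuipers and Niederreiter (1974), Chapter 1). The contribution of this paper is to show that this device alone yields Beran's theorem, with his growth condition on the number of bases.

**1.2. Outline of the paper.** Section 2 defines the estimators and states the theorem, together with a finite-sample inequality that implies it. Section 3 states two complements, on non-Gaussian errors and on rates. Section 4 gives the proofs. The proof of the main theorem is contained in Section 4.1.

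## 2. ASP Estimators and Their Risks

Products and functions of matrices are taken componentwise, except for multiplication by the basis matrices $U_k$. Let $\operatorname{ave}(x)$ be the average of the entries of $x$, and let $\|x\|=[\operatorname{ave}(x^2)]^{1/2}$.

**2.1. Candidate shrinkage estimators.** An annihilator pair $A=(A_1,A_2)$ consists of two matrices, with $p_1$ and $p_2$ columns, that map constant vectors to zero. Its penalty basis is given by orthogonal matrices $U_1,U_2$, where the columns of $U_k$ are eigenvectors of the matrix product $A_k'A_k$ in order of increasing eigenvalue. We use only that the $U_k$ are orthogonal and nonrandom. Put

$$z=U_1'YU_2,\qquad \xi=U_1'MU_2,\qquad e=z-\xi .$$

The entries of $e$ are independent $N(0,\sigma^2)$, and $\operatorname{ave}(\xi^2)=\operatorname{ave}(M^2)$ for every $A$.

A shrinkage matrix $f\in[0,1]^{p_1\times p_2}$ defines the candidate estimator $U_1(fz)U_2'$. Its normalized quadratic loss and its risk are

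$$L(f,A)=\operatorname{ave}[(fz-\xi)^2],\qquad r(f,A)=\operatorname{ave}[\sigma^2f^2+(1-f)^2\xi^2]. \tag{2.1}$$

The *bi-monotone* class $\mathcal F_{BM}$ consists of the shrinkage matrices such that $f_{11}=1$ and every row and every column is nonincreasing from its second entry onward. Thus the two sets of main-effect factors are each monotone, and the interaction factors are monotone in both indices. Beran's penalized least squares, bi-flat, submodel, monotone score, bi-nested and flat $\times$ monotone classes are closed subsets of $\mathcal F_{BM}$.

**2.2. Estimated risks and adaptation.** Let $\mathcal A$ be a class of $K<\infty$ annihilator pairs. For each $A\in\mathcal A$, let $\mathcal F_A$ be a nonempty, closed, nonrandom subset of $\mathcal F_{BM}$, and let $\hat\sigma_A^2$ be an estimator of $\sigma^2$. All of these may vary with $(p_1,p_2)$. We allow dependence on $A$ because it occurs in Beran's penalized least squares class and in his high-component variance estimator. The estimated risk is

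$$\hat r(f,A)=\operatorname{ave}[\hat\sigma_A^2f^2+(1-f)^2(z^2-\hat\sigma_A^2)]. \tag{2.2}$$

Suprema and minima over $(f,A)$ run over $A\in\mathcal A$ and $f\in\mathcal F_A$. The ASP estimator is the candidate indexed by a measurable minimizer $(\hat f,\hat A)$ of $\hat r$. Its loss, risk and estimated risk, and the smallest candidate risk, are

$$L_{ASP}=L(\hat f,\hat A),\qquad R_{ASP}=EL_{ASP},\qquad \hat r_{ASP}=\min_{f,A}\hat r(f,A),\qquad r_{\min}=\min_{f,A}r(f,A).$$

**THEOREM 2.1** (Beran). *Assume model (1.1), and fix $a>0$ and $\sigma^2>0$. All limits below, in hypotheses and conclusions, are taken as $p_1p_2\to\infty$, uniformly over $\operatorname{ave}(M^2)\le\sigma^2a$. In parts a to c, suppose that $\mathcal A=\{A\}$ and that $E|\hat\sigma_A^2-\sigma^2|\to0$.*

*a) For $V$ equal to $L$ or $\hat r$,*

$$E\sup_{f,A}|V(f,A)-r(f,A)|\to0 .$$

*b) $|R_{ASP}-r_{\min}|\to0$.*

*c) For $W$ equal to $L_{ASP}$ or $R_{ASP}$, $\;E|\hat r_{ASP}-W|\to0$.*

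*d) The same conclusions hold for a class $\mathcal A$ of $K$ pairs, provided that*

$$K\min\{p_1^{-1/2},p_2^{-1/2}\}\to0\qquad\text{and}\qquad K\max_{A}E|\hat\sigma_A^2-\sigma^2|\to0 .$$

All four parts follow from a bound on the largest discrepancy

$$\Delta=\sup_{f,A}\max\{|L(f,A)-r(f,A)|,\ |\hat r(f,A)-r(f,A)|\}.$$

**THEOREM 2.2.** *Assume model (1.1) with $\operatorname{ave}(M^2)\le\sigma^2a$. For all $p_1$, $p_2$ and $K$,*

$$E\Delta\le 3\,(Kp^{-1/2})^{1/2}\,(\sqrt2+2\sqrt a)\,\sigma^2+E\max_A|\hat\sigma_A^2-\sigma^2| . \tag{2.3}$$

The quantity $Kp^{-1/2}$ in (2.3) is exactly the one that tends to zero in the first condition of part d. The last term of (2.3) shows that the factor $K$ can be dropped from the second condition when one variance estimator serves all bases.

## 3. Error Distributions and Rates

Neither result in this section is needed for Theorem 2.1.

**3.1. Non-Gaussian errors.** Without normality, the rotated errors $e_{ij}$ are in general dependent. An argument that uses only variances can accommodate this.

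**THEOREM 3.1.** *Let the $\epsilon_{ij}$ in (1.1) be independent and identically distributed with mean $0$, variance $\sigma^2$ and $E\epsilon_{ij}^4\le(1+\kappa)\sigma^4$, where $\kappa\ge2$ is fixed. Then Theorem 2.2 holds with $\sqrt\kappa$ in place of $\sqrt2$. Theorem 2.1 holds as well, its other hypotheses being unchanged.*

**3.2. Rate of convergence.** Theorem 2.1 asserts no rate. For $K=1$, the first term in (2.3) has order $p^{-1/4}$, whereas the corresponding term in Beran's proof has order $p^{-1/2}$. The faster rate is recovered by applying the known method of Section 1.1b to each row.

**THEOREM 3.2.** *Under the Gaussian model (1.1), Theorem 2.2 holds with $10(K/p)^{1/2}$ in place of $3(Kp^{-1/2})^{1/2}$. Hence the first condition in Theorem 2.1d may be weakened to $K/p\to0$.*

## 4. Multiparametric Asymptotics

The definition of $\mathcal F_{BM}$ is symmetric in rows and columns, so we may assume that $p=p_2$. Column subscripts are read modulo $p$. Let $\tau$ be the cyclic shift $(\tau x)_{ij}=x_{i,j+1}$, which preserves $\operatorname{ave}$ and $\|\cdot\|$. Define

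$$\mathcal G=\Big\{g\in[0,1]^{p_1\times p}:\ \sum_{j=1}^{p}|g_{i,j+1}-g_{ij}|\le4\ \text{ for every } i\Big\},\qquad N(w)=\sup_{g\in\mathcal G}|\operatorname{ave}(gw)| .$$

### 4.1. Proof of the main theorem

**LEMMA 4.1.** *If the entries of the random matrix $w$ are uncorrelated, with mean zero and finite variances, then*

$$[EN(w)^2]^{1/2}\le3p^{-1/4}\,[E\|w\|^2]^{1/2}.$$

**PROOF.** Let $b=\lceil\sqrt p\,\rceil\le p$, and form the moving average $\bar w=b^{-1}\sum_{h=0}^{b-1}\tau^hw$. Take $g\in\mathcal G$ and $0\le h<b$, so that $h\le\sqrt p$. The entries of $\tau^hg-g$ lie in $[-1,1]$, and therefore

$$\|\tau^hg-g\|^2\le\operatorname{ave}|\tau^hg-g|\le h\operatorname{ave}|\tau g-g|\le 4h/p\le4p^{-1/2}.$$

Shifting both factors of $gw$ leaves its average unchanged, so

$$\operatorname{ave}(gw)=\operatorname{ave}[g\,(\tau^hw)]+\operatorname{ave}[(\tau^hg-g)(\tau^hw)].$$

Average this identity over $h$ and apply the Cauchy–Schwarz inequality. Since $\|g\|\le1$, the result is a bound that does not involve $g$:

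$$N(w)\le\|\bar w\|+2p^{-1/4}\|w\|. \tag{4.1}$$

Each entry of $\bar w$ is the average of $b$ uncorrelated entries of $w$. Hence $E\|\bar w\|^2=b^{-1}E\|w\|^2\le p^{-1/2}E\|w\|^2$. The triangle inequality in $L^2$ completes the proof. ∎

**PROOF OF THEOREM 2.2.** Fix $A$, and put $u=e^2-\sigma^2$ and $v=\xi e$. Substituting $z=\xi+e$ into (2.1) and (2.2) gives

$$\begin{aligned}
L-r&=\operatorname{ave}[f^2u]-\operatorname{ave}[2f(1-f)v],\\
\hat r-r&=\operatorname{ave}[(1-f)^2(u+2v)]+(\hat\sigma_A^2-\sigma^2)\operatorname{ave}(2f-1).
\end{aligned} \tag{4.2}$$

For $f\in\mathcal F_{BM}$, the weights $f^2$, $2f(1-f)$ and $(1-f)^2$ belong to $\mathcal G$. Indeed, each is obtained from $f$ by a map of $[0,1]$ into itself with Lipschitz constant $2$. In row $i$, the steps from column $2$ to column $p$ thus contribute at most $2(f_{i2}-f_{ip})\le2$ to the sum defining $\mathcal G$. The two remaining steps contribute at most $1$ each.

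Set $D_A=N(u)+2N(v)$. Because $|\operatorname{ave}(2f-1)|\le1$, it follows from (4.2) that

$$\Delta\le\max_AD_A+\max_A|\hat\sigma_A^2-\sigma^2|. \tag{4.3}$$

Each of $u$ and $v$ has independent entries with mean zero. Moreover, $E\|u\|^2=2\sigma^4$ and $E\|v\|^2=\sigma^2\operatorname{ave}(\xi^2)\le a\sigma^4$. By Lemma 4.1,

$$[ED_A^2]^{1/2}\le3p^{-1/4}(\sqrt2+2\sqrt a)\sigma^2 .$$

Since $E\max_AD_A\le[\sum_AED_A^2]^{1/2}$, taking expectations in (4.3) yields (2.3). ∎

**PROOF OF THEOREM 2.1.** *Part a.* With $K=1$, inequality (2.3) shows that $E\Delta\to0$ uniformly over $\operatorname{ave}(M^2)\le\sigma^2a$.

*Parts b and c.* The functions $\hat r$ and $r$ differ by at most $\Delta$, and so do their minima. The functions $\hat r$ and $L$ differ by at most $2\Delta$, in particular at $(\hat f,\hat A)$. Thus, for any $K$,

$$|\hat r_{ASP}-r_{\min}|\le\Delta,\qquad|\hat r_{ASP}-L_{ASP}|\le2\Delta .$$

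Because $r_{\min}$ is nonrandom, these inequalities give

$$|R_{ASP}-r_{\min}|\le3E\Delta,\qquad E|\hat r_{ASP}-L_{ASP}|\le2E\Delta,\qquad E|\hat r_{ASP}-R_{ASP}|\le4E\Delta . \tag{4.4}$$

Parts b and c now follow from $E\Delta\to0$.

*Part d.* The last term in (2.3) is at most $K\max_AE|\hat\sigma_A^2-\sigma^2|$. The two hypotheses therefore make both terms in (2.3) tend to zero uniformly. So $E\Delta\to0$ again, and (4.4) applies. ∎

### 4.2. Proofs of the complements

**PROOF OF THEOREM 3.1.** The entries of $e$ remain uncorrelated, with mean zero and variance $\sigma^2$. Hence $r$ is still the risk, and Lemma 4.1 still applies to $v$.

To treat $u$, regard $\epsilon$ as a vector. For any set $S$ of cells, $\sum_{(i,j)\in S}e_{ij}^2$ is a quadratic form $\epsilon'\Pi\epsilon$, where $\Pi$ is an orthogonal projection of rank $\#S$. Therefore

$$E\Big(\sum_{(i,j)\in S}u_{ij}\Big)^2=(E\epsilon_{11}^4-\sigma^4)\sum_s\Pi_{ss}^2+2\sigma^4\sum_{s\ne t}\Pi_{st}^2\le\kappa\sigma^4\,\#S .$$

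The cases $\#S=1$ and $\#S=b$ give $E\|u\|^2\le\kappa\sigma^4$ and $E\|\bar u\|^2\le\kappa\sigma^4/b$. Inequality (4.1) is deterministic, so $[EN(u)^2]^{1/2}\le3p^{-1/4}\sqrt\kappa\,\sigma^2$. The rest of Section 4.1 is unchanged. ∎

**PROOF OF THEOREM 3.2.** Let $w$ be $u$ or $v$, and put $S_{ik}=\sum_{j\le k}w_{ij}$. For $g\in\mathcal G$, summation by parts gives

$$\Big|\sum_jg_{ij}w_{ij}\Big|=\Big|g_{ip}S_{ip}+\sum_{k<p}(g_{ik}-g_{i,k+1})S_{ik}\Big|\le5\max_k|S_{ik}| .$$

For partial sums of independent, centered, square-integrable variables, Doob's (1953) inequality states that $E\max_{k\le p}S_{ik}^2\le4ES_{ip}^2$. Combining it with the Cauchy–Schwarz inequality over the rows gives

$$EN(w)^2\le\frac{25}{p_1p^2}\sum_iE\max_kS_{ik}^2\le\frac{100}{p}E\|w\|^2 .$$

Use this bound in place of Lemma 4.1 in Section 4.1. ∎

## REFERENCES

Beran, R. (n.d.). Adaptively denoising discrete two-way layouts. Manuscript, Department of Statistics, University of California, Davis.

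Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826–1856.

Doob, J. L. (1953). *Stochastic Processes.* Wiley, New York.

Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences.* Wiley, New York.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* **14**, 1101–1112.

Ma, Z., Foster, D. and Stine, R. (2015). Adaptive monotone shrinkage for regression. arXiv:1505.01743.

Xie, X., Kou, S. C. and Brown, L. D. (2012). SURE estimates for a heteroscedastic hierarchical model. *J. Amer. Statist. Assoc.* **107**, 1465–1479.
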